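\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\CC{{\mathbb C}}\def\EE{{\mathbb E}}\def\QQ{{\mathbb Q}}
\def\RR{{\mathbb R}}\def\TT{{\mathbb T}}\def\XX{{\mathbb X}}\def\ZZ{{\mathbb Z}}
\def\calB{{\mathcal B}}\def\calD{{\mathcal D}}\def\calK{{\mathcal K}}
\def\calT{{\mathcal T}}\def\calV{{\mathcal V}}
\def\br{{\boldsymbol r}}
\def\name{\textsf{FLoST}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand\op[1]{\|#1\|}

\title{Exact Completion of Fourier Low-rank and Sparse Tensors\\
with a Sample Size Independent of the Time Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

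\begin{document}
\maketitle

\begin{abstract}
A Fourier low-rank and sparse tensor (\name) of size $M\times N\times T$ has low-rank slices at low temporal frequencies and sparse slices at high ones. Its number of parameters does not grow with $T$, but the known error bound for completing it contains a power of $\log T$. We ask whether the number of random entries that determine such a tensor has to grow with $T$ at all, and we show that it does not. Suppose that the low-rank slices are generic with total rank $R$, and that the sparsity is $s\ge1$. Then $R\max\{M,N\}+sMN$ random entries suffice, up to logarithmic factors that do not involve $T$, and a constant multiple of this number is necessary. The main step is a theorem on Fourier matrices: for every $T$, prime or composite, $O(k\log^5k)$ random rows of the $T\times T$ Fourier matrix have, with high probability, every $k$ columns linearly independent. The best earlier bound for general $T$ was $O(k\log k\log(eT/k))$. More generally, on a finite abelian group the number of rows needed is controlled by the number of generators, whatever the order. The proof shows that although some submatrices are arbitrarily ill-conditioned, every one of them has a well-conditioned Galois conjugate.
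\end{abstract}

\section{Introduction}
Long spatiotemporal records are usually observed only in part, and completing them calls for a model with few parameters. Motivated by maps of ionospheric electron content, Li, Shang and Chen \cite{flost} introduced the Fourier low-rank and sparse tensor (\name). After a Fourier transform in time, the first $K$ slices of such a tensor have low rank, and the other slices have $s$ nonzero entries, up to conjugate symmetry. An attraction of the model is that lengthening the record adds no parameters. For an $M\times N\times T$ tensor with entries bounded by $\gamma$ and total slice rank $R$, they estimate the tensor from $n$ random entries at noise level $\sigma$, with mean squared error of order $(\sigma\vee\gamma)^2(R(M\vee N)+s)/n$ times a power of $\log(M\vee N\vee T)$.

This bound stays positive without noise, and it still depends on $T$ through the logarithm. Exact completion has been studied for low tubal rank and multi-rank \cite{ZA,SNZ}, and for generic tensors of low CP rank \cite{AW}, but these models have no sparse part at unknown frequencies. We therefore ask the following question. \emph{If the ranks and the sparsity are fixed and the record grows longer, does a fixed number of random entries continue to determine the tensor?}

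The difficulty is already present in one tube, which is a signal on $\ZZ_T$ with, say, $k$ unknown frequencies. For prime $T$, Chebotar\"ev's theorem shows that any $2k$ samples determine the signal \cite{Tao}. For prime powers, the sampling sets with this optimal property are those that are evenly spread modulo each divisor \cite{ACM,OSW}, and a random set is likely to contain a large one \cite{OSW}. That criterion fails for general $T$ \cite{ACM}, and records sampled by the clock tend to have lengths with several prime factors. For general $T$, the guarantees we know come from compressed sensing. A fixed signal is recovered from $O(k\log T)$ random samples \cite{CRT}. For all signals at once, the restricted isometry property gives $O(k\log^2k\log T)$ \cite{HR,BDJR}, which Burstein, Iosevich and Krause recently improved to $O(k\log k\log(eT/k))$ \cite{BIK}. The known obstruction to uniqueness is much smaller: $k\log k$ samples are needed when $k$ divides $T$ \cite{BLM}.

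Those methods cannot remove the factor $\log T$. Restricted isometry, and even exact recovery of all sparse signals by $\ell_1$ minimization, require order $k\log(T/k)$ measurements of any kind \cite{FPRU}. Moreover, the methods apply equally to the Walsh matrix, for which the logarithm of the length is needed for uniqueness alone \cite{BLLMR}.

We answer the question affirmatively for every $T$. We prove that $O(k\log^5k)$ random samples determine all signals on $\ZZ_T$ with $k$ frequencies. This is within a factor $\log^4k$ of the best possible bound that is uniform in $T$. We then deduce that generic \name\ tensors are determined by a number of entries that does not depend on $T$ and is optimal up to logarithmic factors. The results concern uniqueness; we do not give a fast algorithm.

\section{Methodology}
This section sets up the completion problem and describes the two reductions on which the proofs rest.

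\subsection{Notations}
We index time by $\ZZ_T$ and put $e_\nu(t)=e^{2\pi\mathrm{i}\nu t/T}$. The frequency slices $X_\nu\in\CC^{M\times N}$ of $\calT\in\RR^{M\times N\times T}$ are defined by
\[
\calT_{ijt}=T^{-1/2}\sum_{\nu\in\ZZ_T}[X_\nu]_{ij}\,e_\nu(t),
\]
so that $X_{-\nu}=\overline{X_\nu}$. The tube $(i,j)$ is the function $t\mapsto\calT_{ijt}$. For a set $\Omega$ of observed entries, we write $\Omega_{ij}=\{t:(i,j,t)\in\Omega\}$. The multiplicative order of a character or of a root of unity is denoted by $\ord$. We write $\op{\cdot}$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\preceq$ for the semidefinite order, $[m]$ for $\{1,\dots,m\}$, and $\vee,\wedge$ for maximum and minimum. Logarithms are natural. The letters $C,c,C_0,c_0,\dots$ denote positive absolute constants.

\subsection{Generic Fourier Low-rank and Sparse Tensors}
Fix $1\le K\le T/2$, $s\ge1$, and ranks $\br=(r_0,\dots,r_{K-1})$ with $r_\nu\le M\wedge N$. Let $\calK=\{\nu:|\nu|<K\}$ be the low band, put $r_{-\nu}=r_\nu$, and define
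\begin{equation}\label{eq:q}
R=\sum_{\nu\in\calK}r_\nu,\qquad q=4s+\lceil R/M\rceil+\lceil R/N\rceil+1 .
\end{equation}

\begin{definition}
Let $\calT$ be a real tensor with $\rank X_\nu\le r_\nu$ for $\nu\in\calK$. Following \cite{flost}, it is $(\br,K,s)$-\name\ if the slices $X_K,\dots,X_{\lfloor T/2\rfloor}$ have at most $s$ nonzero entries in total. We call it \emph{tubewise} $(\br,K,s)$-\name\ if, for each $(i,j)$, at most $s$ of these slices are nonzero at $(i,j)$.
\end{definition}

The tubewise class is the larger one, since it allows up to $sMN$ nonzero high-frequency coefficients. Our upper bound holds for the larger class and our lower bound for the smaller.

Write $X_\nu=U_\nu V_\nu^\top$ for $0\le\nu<K$, where the factors have $r_\nu$ columns and are real for $\nu=0$ and complex otherwise. We call a tensor \emph{generic} if it has factors outside a certain set of Lebesgue measure zero. This set is constructed in Lemma~\ref{lem:generic} and depends only on $M,N,T,K,\br,s$.

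\begin{remark}[The role of genericity]
Genericity puts no condition on the positions or values of the sparse coefficients. It takes the place of incoherence for the low-rank slices. Some such condition is needed, since an arbitrary low-band signal placed in a single tube has slices of rank at most one.
\end{remark}

\subsection{From Tensor Completion to Determining Sets}
As in \cite{flost}, each entry belongs to $\Omega$ independently with probability $p$, and $n=pMNT$ is the expected sample size. The entries in $\Omega$ are observed without noise. We use only one property of $\Omega$.

\begin{definition}
A subset $A$ of a finite abelian group $G$ is \emph{$k$-determining} if no nontrivial linear combination of at most $k$ distinct characters of $G$ vanishes on $A$.
\end{definition}

Equivalently, the rows of the Fourier matrix indexed by $A$ have every $k$ columns independent. A $2k$-determining set distinguishes all signals with at most $k$ frequencies. Lemma~\ref{lem:generic} shows that a generic tensor has a unique completion as soon as every $\Omega_{ij}$ is $q$-determining. Note that $q$ can be much smaller than $K$, in which case no tube can be recovered from its own samples.

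\subsection{Averaging over Galois Conjugates}\label{sec:galois}
Let $t_1,\dots,t_m\in G$, let $S$ be a set of characters, and let $u$ be a unit modulo $|G|$. Define
\begin{equation}\label{eq:gram}
\Gamma_S(u)=\Big(\frac1m\sum_{a=1}^m(\bar\chi\psi)(t_a)^u\Big)_{\chi,\psi\in S}.
\end{equation}
This is the empirical Gram matrix of the characters $\chi^u$, $\chi\in S$. The sample is $k$-determining exactly when $\Gamma_S(1)$ is invertible for all $|S|\le k$. With $\zeta=e^{2\pi\mathrm{i}/|G|}$, the automorphism $\zeta\mapsto\zeta^u$ of $\QQ(\zeta)$ sends $\det\Gamma_S(1)$ to $\det\Gamma_S(u)$. It therefore suffices to find, for each $S$, one $u$ for which $\Gamma_S(u)$ is invertible. We take $u$ uniformly at random and write $\EE_u$ for the average.

The invariance of Fourier minors under dilation is classical (see \cite{ACM}), and random dilations are a standard tool in sparse Fourier algorithms \cite{GGIMS}. There, the samples are drawn after the signal is fixed. Here one sample must serve every $S$, and the number of sets $S$ is not bounded in terms of $m$.

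We handle this by grouping $S$ into clusters, so that $\bar\chi\psi$ has small order within a cluster and large order between clusters. There are few characters of small order, however large $G$ is, and so a known restricted isometry bound controls each cluster. For the entries between clusters we use a trace moment of order about $\log k$. Each term of this moment involves only about $\log k$ characters. The probability of an arithmetic coincidence among them decreases with their orders fast enough to allow a union bound over all such tuples.

\section{Theoretical Guarantee}
We first state the result for tensors, and then the results on Fourier matrices behind it. The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $q$ be as in \eqref{eq:q} and let $0<\delta\le1$. If
\[
pT\ge Cq\big(\log^5q+\log(MN/\delta)\big),
\]
then with probability at least $1-\delta$ the following holds. Every generic tubewise $(\br,K,s)$-\name\ tensor is the only tubewise $(\br,K,s)$-\name\ tensor with its values on $\Omega$.
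\end{theorem}

The competing tensors need not be generic, and one draw of $\Omega$ serves all sparse parts. Since
\begin{equation}\label{eq:qbound}
MNq\le 7sMN+2R(M\vee N),
\end{equation}
the theorem can be restated in terms of the sample size.

\begin{corollary}
The conclusion of Theorem~\ref{thm:main} holds with probability at least $1-(MN)^{-10}$ if
\[
n\ge C\big(R(M\vee N)+sMN\big)\big(\log^5q+\log(MN)\big).
\]
\end{corollary}

The right-hand side does not involve $T$, either through its size or through its factorization. The reason is the next theorem.

\begin{theorem}\label{thm:fourier}
Let $G$ be a finite abelian group generated by $d\ge1$ elements, let $k\ge2$, and let $t_1,\dots,t_m$ be independent and uniform on $G$. If
\[
m\ge C_0\,dk\log^5(dk),
\]
then $\{t_1,\dots,t_m\}$ is $k$-determining with probability at least $1-e^{-cm/k}$.
\end{theorem}

For $G=\ZZ_T$ we have $d=1$. Thus, for every $T$, all $k$-sparse vectors in $\CC^T$ are determined by $O(k\log^5k)$ randomly chosen Fourier coefficients. This improves on \cite{BIK} once $\log T\gg\log^4k$, by a factor that is unbounded as $T\to\infty$. It is consistent with the lower bound $k\log T$ in \cite{CRT}, which concerns a failure probability that is polynomially small in $T$. The factor $dk$ cannot be improved in general: on $\ZZ_2^d$, order $dk\log k$ random samples are necessary for $d^{C}\le k\le2^{d/2}$ \cite{BLLMR}.

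Theorem~\ref{thm:fourier} follows from a restricted isometry property that holds on average over each Galois orbit.

\begin{theorem}\label{thm:average}
In the setting of Theorem~\ref{thm:fourier}, let $m=\lceil C_0dk\log^5(dk)\rceil$. With probability at least $1-e^{-c_0m/k}$,
\[
\max_{1\le|S|\le k}\ \EE_u\op{\Gamma_S(u)-I}\le\frac12 .
\]
\end{theorem}

\section{Lower Bounds}
We now examine how far Theorem~\ref{thm:main} can be improved. Call $\Omega$ \emph{identifying} if, for almost every choice of factors, the tensor with those factors and zero high-frequency part is the only $(\br,K,s)$-\name\ tensor with its values on $\Omega$. This is weaker than the conclusion of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Suppose that $s\le\lfloor T/2\rfloor-K+1$.
\begin{enumerate}
\item[(i)] Every identifying set satisfies $|\Omega|\ge MNq/9$.
\item[(ii)] Suppose that $s$ divides $T$, $2Ks\le T$, $p\le1/2$ and $pT\le\frac14s\log(MNs)$. Then $\Omega$ is identifying with probability at most $\exp(-\sqrt{MNs})$.
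\end{enumerate}
\end{theorem}

By (i), Theorem~\ref{thm:main} is optimal up to its logarithmic factor, even among designed sampling patterns. In particular, exact completion costs $sMN$ entries where the error bound of \cite{flost} has $s$, because the sparse coefficients could lie in any tube. Part (ii) adapts the Dirac comb examples of \cite{CRT,BLM}. For the lengths $T$ that it covers, the threshold is $n\asymp sMN\log(MN)$ whenever $R\le s(M\wedge N)$ and $\log^5(7s)\le\log(MN)$. In that range Theorem~\ref{thm:main} is sharp up to an absolute constant.

\begin{remark}[Stability does depend on $T$]\label{rem:noise}
Suppose that a tube has $m$ observations, and that for an integer $Q$ there are more than $Q^m$ frequencies with $K\le\nu<T/2$. By the pigeonhole principle, two of them have phases $\nu t/T \bmod 1$ within $1/Q$ of each other at all observed times. The two cosines differ by at most $2\pi/Q$ on the observations, while their mean squared difference over $\ZZ_T$ is $1$. So no stability estimate for a tube holds uniformly in $T$ at a fixed sample size. The same argument shows that the average over $u$ cannot be dropped from Theorem~\ref{thm:average}.
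\end{remark}

\section{Conclusion and Discussion}
The number of random entries that determine a generic \name\ tensor is bounded independently of the length of the record. For Fourier-sparse signals on cyclic groups, the factor $\log T$ is needed for stability but not for uniqueness.

Two questions remain. The first is the exponent in Theorem~\ref{thm:fourier}. For cyclic groups, the best bound uniform in $T$ lies between $k\log k$ and $k\log^5k$. In our proof, two logarithms come from the restricted isometry bound, two from the order above which two characters count as separated, and one from the clustering. With this exponent and our constants, the gain is asymptotic and says little about records of present-day length. The second question is whether the completion can be found efficiently from exact data at this sample size. By Remark~\ref{rem:noise}, an algorithm would need a precision that grows with $T$.

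\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix a tube, and draw a Poisson$(pT)$ number of independent uniform points of $\ZZ_T$. Each time is hit independently with probability $1-e^{-p}\le p$, so the set of points drawn can be coupled to lie inside $\Omega_{ij}$. At least $pT/2$ points are drawn, except with probability $e^{-pT/8}$. A superset of a $q$-determining set is $q$-determining. By Theorem~\ref{thm:fourier} with $d=1$ and $k=q$, the set $\Omega_{ij}$ fails to be $q$-determining with probability at most
\[
e^{-pT/8}+e^{-cpT/(2q)}\le\frac{\delta}{MN},
\]
provided that $C$ is large. Take a union bound over the tubes and apply Lemma~\ref{lem:generic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fourier}}
\begin{proof}
Let $m_0=\lceil C_0dk\log^5(dk)\rceil$. Suppose that a block of $m_0$ samples satisfies the conclusion of Theorem~\ref{thm:average}. Then each $S$ with $|S|\le k$ has a $u$ with $\op{\Gamma_S(u)-I}\le1/2$, and so the block is $k$-determining by Section~\ref{sec:galois}. The sample contains $\lfloor m/m_0\rfloor\ge m/(2m_0)$ independent blocks. All of them fail with probability at most $e^{-c_0m/(2k)}$.
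\end{proof}

\subsection{Proof of Theorem~\ref{thm:average}}
\begin{proof}
The character group of $G$ is a product of at most $d$ cyclic groups, so at most $\kappa^d$ characters satisfy $\chi^\kappa=1$. Summing over $\kappa\le x$ gives, for $x\ge1$,
\begin{equation}\label{eq:count}
\#\{\chi:\ord\chi\le x\}\le x^{2d}.
\end{equation}
Set
\begin{equation}\label{eq:param}
\ell=2\lceil\log_2k\rceil,\quad B=m^{3\ell},\quad L=m^{28\ell},\quad \Lambda=L^{7\log k},\quad J=\Big\lfloor\frac{m}{32k\ell}\Big\rfloor .
\end{equation}
We have $\ell\le6\log k$ and $k^{1/\ell}\le2$. For $C_0\ge e$ we also have $\log m\le C(\log C_0)\log(dk)$, and hence $\log\Lambda\le C(\log C_0)\log^3(dk)$, with $C$ independent of $C_0$. So if $C_0$ is large enough, then
\begin{equation}\label{eq:cond}
J\ge16d\ell,\qquad \frac{3600\,k\ell^3}{m}\le\frac1{400},\qquad m\ge C_1k\log^2(2k)\log(e\Lambda^{2d}),
\end{equation}
where $C_1$ is the constant of Lemma~\ref{lem:rip}.

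Call an injective map $a:[\ell]\to[m]$ \emph{resonant} for characters $\xi_1,\dots,\xi_\ell$ if the root of unity $\prod_{h=1}^\ell\xi_h(t_{a(h)})$ has order at most $B$. Consider two events.
\begin{enumerate}
\item[(E1)] $\op{\Gamma_S(1)-I}\le1/8$ for every set $S$ of at most $k$ characters of order at most $\Lambda$.
\item[(E2)] Every $\ell$-tuple of characters, each of order greater than $L$, has at most $(J\ell)^\ell$ resonant maps.
\end{enumerate}
By \eqref{eq:count}, \eqref{eq:cond} and Lemmas~\ref{lem:rip} and~\ref{lem:resonance}, both hold except with probability $2e^{-c_1m/k}+e^{-m/(10k)}$. This is at most $e^{-c_0m/k}$ when $C_0$ is large. Fix a sample for which both hold, and fix any $S$ with $1\le|S|\le k$. From now on only $u$ is random.

\medskip\noindent\emph{Step 1: passing to separated clusters.}
Let $E(u)=\Gamma_S(u)-I$. Choose a unit eigenvector $x(u)$ of $E(u)$ whose eigenvalue $\lambda(u)$ has modulus $\op{E(u)}$. Give $\chi\in S$ the weight
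\[
w(\chi)=\EE_u\big[|\lambda(u)|\,|x_\chi(u)|^2\big],\qquad\text{so that}\qquad w(S)=\EE_u\op{E(u)}.
\]
Let $S_1,S_2,\dots$ be the clusters given by Lemma~\ref{lem:cluster}, and let $S'$ be their union. These sets do not depend on $u$. Write $x=y+z$, with $y$ supported on $S'$ and $z$ on $S\setminus S'$. Since $Ex=\lambda x$,
\[
y^*Ey=\lambda-2\lambda\op{z}^2+z^*Ez .
\]
As $\op{y}\le1$, it follows that $\op{\Gamma_{S'}(u)-I}\ge|\lambda|(1-3\op{z}^2)$. Averaging over $u$ gives
\begin{equation}\label{eq:pass}
\EE_u\op{\Gamma_{S'}(u)-I}\ge w(S)-3w(S\setminus S')\ge\tfrac12\,\EE_u\op{\Gamma_S(u)-I}.
\end{equation}

\medskip\noindent\emph{Step 2: within clusters.}
Write $\Gamma=\Gamma_{S'}(u)$. Let $\calD$ be the map that keeps the diagonal blocks $S_b\times S_b$ of a matrix and sets the other entries to zero. If $\chi_b$ is the center of $S_b$, then the characters $(\chi\bar\chi_b)^u$, $\chi\in S_b$, are distinct and have order at most $\Lambda$. Their empirical Gram matrix is $\Gamma_{S_b}(u)$. Hence (E1) gives
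\begin{equation}\label{eq:within}
\op{\calD\Gamma-I}\le1/8\qquad\text{for every }u.
\end{equation}

\medskip\noindent\emph{Step 3: between clusters.}
Let $v_a=(\bar\chi(t_a)^u)_{\chi\in S'}$ and $P_a=v_av_a^*$, and put
\[
Y_a=\frac1m(P_a-\calD P_a),\qquad H=\sum_{a=1}^mY_a=\Gamma-\calD\Gamma .
\]
We bound $\eta=(\EE_u\tr H^\ell)^{1/\ell}$ by Lemma~\ref{lem:moment}. This requires estimates of
\[
D=\sum_{a\text{ injective}}\EE_u\tr\big(Y_{a(1)}\cdots Y_{a(\ell)}\big)\qquad\text{and}\qquad \beta=\big(\EE_u\tr V^{\ell/2}\big)^{1/\ell},\quad V=\sum_aY_a^2 .
\]

Expanding the trace gives
\[
D=m^{-\ell}\sum_{\chi_1,\dots,\chi_\ell}\ \sum_{a\text{ injective}}\EE_u\Big(\prod_{h=1}^\ell\xi_h(t_{a(h)})\Big)^u,\qquad \xi_h=\bar\chi_h\chi_{h+1},\quad \chi_{\ell+1}=\chi_1 .
\]
The outer sum runs over the tuples in $S'$ whose cyclically consecutive members lie in different clusters. Thus every $\xi_h$ has order greater than $L$. Let $\rho$ be a root of unity whose order $\kappa$ divides $|G|$. Then $\rho^u$ is uniform on the $\varphi(\kappa)$ primitive $\kappa$-th roots of unity, whose sum is $0$ or $\pm1$. Therefore $|\EE_u\rho^u|\le1/\varphi(\kappa)\le\sqrt{2/\kappa}$, which is at most $m^{-\ell}$ if $\kappa>B$. So for each tuple the nonresonant maps contribute at most $1$ in total, and by (E2) the resonant maps contribute at most $(J\ell)^\ell$. There are at most $k^\ell$ tuples, and hence
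\begin{equation}\label{eq:D}
|D|\le2(kJ\ell/m)^\ell\le2\cdot32^{-\ell},\qquad (2|D|)^{1/\ell}\le1/16 .
\end{equation}

The matrices $P_a$ and $\calD P_a$ are positive semidefinite with norm at most $k$. Thus
\[
(P_a-\calD P_a)^2\preceq2P_a^2+2(\calD P_a)^2\preceq2k(P_a+\calD P_a).
\]
Summing over $a$ and using \eqref{eq:within},
\[
0\preceq V\preceq\frac{2k}m(H+2\calD\Gamma)\preceq\frac{2k}m(H+3I).
\]
The Cauchy--Schwarz inequality, the triangle inequality and $k^{1/\ell}\le2$ now give
\begin{equation}\label{eq:beta}
\beta^2\le k^{1/\ell}\big(\EE_u\tr V^\ell\big)^{1/\ell}\le\frac{4k}m(\eta+6).
\end{equation}

By Lemma~\ref{lem:moment}, \eqref{eq:D}, \eqref{eq:beta} and \eqref{eq:cond}, either $\eta\le1/16$ or $\eta^2\le900\ell^3\beta^2\le(\eta+6)/400$. In both cases $\EE_u\op{H}\le\eta\le1/8$. Together with \eqref{eq:within}, this yields $\EE_u\op{\Gamma_{S'}(u)-I}\le1/4$. The theorem follows from \eqref{eq:pass}.
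\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(i) If $|\Omega_{ij}|<s$, then a nonzero real combination of the $s$ linearly independent functions $\cos(2\pi\nu t/T)$, $K\le\nu<K+s$, vanishes on $\Omega_{ij}$. Add it to the tube $(i,j)$ of any $(\br,K,s)$-\name\ tensor with zero high-frequency part. The result is a different $(\br,K,s)$-\name\ tensor with the same values on $\Omega$. So an identifying set has $|\Omega|\ge sMN$.

The real tensors with zero high-frequency part and with $\rank X_\nu=r_\nu$ on $\calK$ form a manifold of dimension $\sum_{\nu\in\calK}r_\nu(M+N-r_\nu)\ge R(M\vee N)$. Suppose that $|\Omega|$ is less than this dimension. Restriction to $\Omega$ attains its maximal rank on a nonempty open subset of the manifold. By the constant rank theorem, its fibers there have positive dimension. The factors of the tensors in this subset form a nonempty open set, so $\Omega$ is not identifying. Hence $|\Omega|\ge R(M\vee N)$ as well, and \eqref{eq:qbound} gives $MNq\le9|\Omega|$.

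(ii) Suppose that some $\Omega_{ij}$ misses a residue class $t_0$ modulo $s$. The function
\[
f(t)=\mathbf 1\{t\equiv t_0\bmod s\}\cos\big(2\pi K(t-t_0)/T\big)
\]
is nonzero and vanishes on $\Omega_{ij}$. Its frequencies are among $\pm(K+bT/s)$, $0\le b<s$. Since $T/s\ge2K$, none of them lies in $\calK$, and at most $s$ of them lie in $\{K,\dots,\lfloor T/2\rfloor\}$. As in (i), $\Omega$ is not identifying. The $MNs$ pairs of a tube and a residue class are missed independently, each with probability $(1-p)^{T/s}\ge e^{-2pT/s}\ge(MNs)^{-1/2}$. The probability that none is missed is at most $\exp(-\sqrt{MNs})$.
\end{proof}

\section{Technical Lemmas}
The first lemma is \cite[Theorem 1.1]{BDJR}, applied to the unit $k$-sparse vectors with a fixed accuracy.

\begin{lemma}\label{lem:rip}
Let $F$ be a random vector in $\CC^{N_0}$ with entries of modulus at most $1$ and with $\EE FF^*=I$, and let $F_1,\dots,F_m$ be independent copies. If $m\ge C_1k\log^2(2k)\log(eN_0)$, then with probability at least $1-2e^{-c_1m/k}$,
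\[
\Big|\frac1m\sum_{a=1}^m|\langle x,F_a\rangle|^2-1\Big|\le\frac18
\]
for all unit vectors $x$ with at most $k$ nonzero entries.
\end{lemma}

The next lemma is the union bound that avoids the size of the group.

\begin{lemma}\label{lem:resonance}
With the parameters \eqref{eq:param} and $J\ge16d\ell$, the event \textup{(E2)} fails with probability at most $e^{-m/(10k)}$.
\end{lemma}
\begin{proof}
Suppose that $\xi_1,\dots,\xi_\ell$ have orders greater than $L$ and have more than $(J\ell)^\ell$ resonant maps. Permuting the characters does not change the number of resonant maps, so we may assume that $\ord\xi_1\ge\dots\ge\ord\xi_\ell$. There must be a position $i$ and a prefix $(a(1),\dots,a(i-1))$ such that the resonant maps with this prefix take more than $J\ell$ values at $i$. Among these maps we can choose $a_0,\dots,a_J$ one after another so that
\begin{equation}\label{eq:fresh}
b_j:=a_j(i)\text{ is not in the range of any of }a_0,\dots,a_{j-1}\qquad(1\le j\le J),
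\end{equation}
because those ranges contain at most $J\ell$ indices. Put $\rho_j=\prod_{h\ge i}\xi_h(t_{a_j(h)})$. The maps share their prefix, so $\rho_j/\rho_0$ is a quotient of two roots of unity of order at most $B$. Hence
\begin{equation}\label{eq:witness}
\ord(\rho_j/\rho_0)\le B^2\qquad(1\le j\le J).
\end{equation}
This condition involves only $\xi_i,\dots,\xi_\ell$, whose orders are at most $\kappa:=\ord\xi_i$.

Now fix $i$, an integer $\kappa>L$, characters $\xi_i,\dots,\xi_\ell$ of order at most $\kappa$ with $\ord\xi_i=\kappa$, and injective maps $a_0,\dots,a_J$ satisfying \eqref{eq:fresh}. Reveal all samples other than $t_{b_1},\dots,t_{b_J}$, and then reveal these in order. Just before $t_{b_j}$ is revealed, $\rho_0,\dots,\rho_{j-1}$ are known, by \eqref{eq:fresh}. By \eqref{eq:fresh} and the injectivity of $a_j$, the number $\rho_j$ is a known root of unity times $\xi_i(t_{b_j})$, and the latter is uniform on $\kappa$ values. At most $B^4$ roots of unity have order at most $B^2$. So \eqref{eq:witness} has probability at most $(B^4/\kappa)^J$.

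For given $\kappa$, there are at most $\kappa^{2d\ell}$ choices of the characters, by \eqref{eq:count}. There are at most $\ell m^{\ell(J+1)}\le m^{2\ell J}$ choices of $i$ and the maps. Since $m^{2\ell}B^4=L^{1/2}$ and $J\ge16d\ell$, the failure probability is at most
\[
\sum_{\kappa>L}\kappa^{2d\ell}\Big(\frac{L^{1/2}}{\kappa}\Big)^J\le\sum_{\kappa>L}\kappa^{2d\ell-J/2}\le\sum_{\kappa>L}\kappa^{-2-J/4}\le L^{-J/4}=m^{-7\ell J}.
\]
Finally, $m\ge e$ and $\ell J\ge m/(64k)$.
\end{proof}

The clustering is the standard ball-growing procedure \cite{Awe}, run in the metric $\log\ord(\bar\chi\psi)$.

\begin{lemma}\label{lem:cluster}
Let $S$ be a nonempty set of at most $k$ characters with weights $w\ge0$, let $L>1$, and let $\Lambda=L^{7\log k}$. There are disjoint sets $S_b\subset S$ with centers $\chi_b\in S_b$ such that
\begin{enumerate}
\item[(i)] $\ord(\chi\bar\chi_b)\le\Lambda$ for $\chi\in S_b$;
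\item[(ii)] $\ord(\bar\chi\psi)>L$ whenever $\chi$ and $\psi$ lie in different sets $S_b$;
\item[(iii)] $w(S\setminus\bigcup_bS_b)\le w(S)/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi_b$ have the largest weight among the characters that remain, and let $\calB_j$ be the set of remaining $\chi$ with $\ord(\chi\bar\chi_b)\le L^j$. Take the least $j\ge0$ with $w(\calB_{j+1})\le\frac76w(\calB_j)$. Set $S_b=\calB_j$, remove all of $\calB_{j+1}$, and repeat until nothing remains.

If $w(\chi_b)=0$, then $j=0$. Otherwise $(7/6)^jw(\chi_b)\le w(\calB_j)\le kw(\chi_b)$, so $j\le7\log k$. This proves (i). If $\chi\in S_b$ and $\psi$ remains after this round, then $L^{j+1}<\ord(\psi\bar\chi_b)\le\ord(\bar\chi\psi)L^j$, which proves (ii). Each round discards weight at most $w(S_b)/6$, which proves (iii).
\end{proof}

Pisier \cite{Pis} bounded a sum of operators by its square function when all products of $\ell$ distinct terms have trace zero. We need a version with a remainder. A Riesz product gives a short proof, with $\ell^{3/2}$ in place of his factor $\ell$. For a random matrix $A$, write $\|A\|_\ell=(\EE\tr(A^*A)^{\ell/2})^{1/\ell}$.

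\begin{lemma}\label{lem:moment}
Let $\ell\ge2$ be even, and let $Y_1,\dots,Y_m$ be bounded random Hermitian matrices, not necessarily independent. Put
\[
D=\sum_{a:[\ell]\to[m]\text{ injective}}\EE\tr(Y_{a(1)}\cdots Y_{a(\ell)}),\qquad\beta=\Big\|\Big(\sum_aY_a^2\Big)^{1/2}\Big\|_\ell .
\]
Then $\|\sum_aY_a\|_\ell\le(2|D|)^{1/\ell}\vee30\,\ell^{3/2}\beta$.
\end{lemma}
\begin{proof}
Let $z_a=2e^{\mathrm{i}\alpha_a}$, where the angles $\alpha_a$ are independent of each other and of the matrices, with density $(1+\cos\alpha)/(2\pi)$ on $[0,2\pi)$. Then $\EE z_a=1$ and $\EE z_a^j=0$ for all $j\ge2$. With $H=\sum_aY_a$ and $W=\sum_a(z_a-1)Y_a$, it follows that
\begin{equation}\label{eq:riesz}
D=\EE\tr\Big(\sum_az_aY_a\Big)^\ell=\EE\tr(H+W)^\ell .
\end{equation}

The noncommutative Khintchine inequality \cite{Buc,MJCFT} states that, for fixed Hermitian matrices $A_a$ and independent random signs $\varepsilon_a$,
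\[
\EE\tr\Big(\sum_a\varepsilon_aA_a\Big)^\ell\le\ell^{\ell/2}\tr\Big(\sum_aA_a^2\Big)^{\ell/2}.
\]
Suppose that $y_a$ are independent centered real variables with $|y_a|\le\tau$, independent of the matrices. Symmetrization and this inequality give
\[
\Big\|\sum_ay_aY_a\Big\|_\ell\le2\Big\|\sum_a\varepsilon_ay_aY_a\Big\|_\ell\le2\tau\sqrt\ell\,\beta .
\]
The real and imaginary parts of $z_a-1$ are centered and are bounded by $3$ and $2$. Hence $\omega:=\|W\|_\ell\le10\sqrt\ell\,\beta$.

Let $\eta=\|H\|_\ell$. If $\eta\le3\ell\omega$, we are done. Otherwise, expand \eqref{eq:riesz} and apply H\"older's inequality to each term that contains $W$. This gives
\[
|D-\eta^\ell|\le(\eta+\omega)^\ell-\eta^\ell\le(e^{1/3}-1)\eta^\ell\le\eta^\ell/2,
\]
so that $\eta^\ell\le2|D|$.
\end{proof}

The last lemma passes from tubes to tensors. Proving global uniqueness by comparing tangent spaces is an idea from rigidity theory and tensor decomposition \cite{Con,CO}.

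\begin{lemma}\label{lem:generic}
There is a set of factors of Lebesgue measure zero, depending only on $M,N,T,K,\br,s$, with the following property. Suppose that every $\Omega_{ij}$ is $q$-determining, and that $\calT,\calT'$ are tubewise $(\br,K,s)$-\name\ tensors that agree on $\Omega$. If $\calT$ has factors outside this set, then $\calT'=\calT$.
\end{lemma}
\begin{proof}
We first treat the slices in $\calK$ as unrelated complex matrices. Let
\[
\Theta=\prod_{\nu\in\calK}\big(\CC^{M\times r_\nu}\times\CC^{N\times r_\nu}\big),\qquad\XX=(\CC^{M\times N})^{\calK},
\]
and for $\theta=(U_\nu,V_\nu)_\nu\in\Theta$ let $X(\theta)=(U_\nu V_\nu^\top)_\nu\in\XX$. The image of the differential of $X$ at $\theta$ is
\[
\TT_\theta=\big\{(\dot U_\nu V_\nu^\top+U_\nu\dot V_\nu^\top)_\nu:\ (\dot U_\nu,\dot V_\nu)_\nu\in\Theta\big\}.
\]
Let $\XX_\nu\subset\XX$ consist of the tuples that vanish outside slice $\nu$.

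Fix $\Omega$ as in the statement, and fix sets $\Sigma_{ij}\subset\ZZ_T\setminus\calK$ of size at most $4s$. Define a linear map
\[
\Phi:\XX\to\bigoplus_{i,j}\CC^{\Omega_{ij}}\big/\operatorname{span}\{e_\nu|_{\Omega_{ij}}:\nu\in\Sigma_{ij}\},
\]
whose $(i,j)$ component sends $Z$ to the class of $\sum_{\nu\in\calK}[Z_\nu]_{ij}e_\nu|_{\Omega_{ij}}$. We claim that, for all $\theta$ in a nonempty Zariski open subset of $\Theta$:
\begin{enumerate}
\item[(a)] $\Phi$ is injective on $\TT_\theta+\XX_\nu$ for each $\nu\in\calK$;
\item[(b)] if $\theta'\in\Theta$ and $\Phi X(\theta')=\Phi X(\theta)$, then $\Phi\TT_{\theta'}\subset\Phi\TT_\theta$.
\end{enumerate}

For (a), the dimension of $\TT_\theta+\XX_\nu$ is constant on the open set where all factors have full column rank. The dimension of its image under $\Phi$ is the rank of a matrix whose entries are polynomials in $\theta$. It therefore suffices to find one $\theta$ with full-rank factors that satisfies (a). Number the $R$ pairs of corresponding columns of $U_\nu$ and $V_\nu$ consecutively, slice by slice. Let the $b$-th pair consist of the coordinate vectors with indices $b\bmod M$ and $b\bmod N$. The factors have full rank because $r_\nu\le M\wedge N$. Each row index is used by at most $\lceil R/M\rceil$ slices, and each column index by at most $\lceil R/N\rceil$ slices. In an element of $\TT_\theta$, each slice is supported on the union of the rows and columns that it uses. Hence any $Z\in\TT_\theta+\XX_\nu$ has at most $q-4s$ nonzero slices at each position $(i,j)$. If $\Phi Z=0$, these entries are among the coefficients of a combination of at most $q$ distinct characters that vanishes on $\Omega_{ij}$. So $Z=0$.

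For (b), let $\calV$ be the Zariski closure of the image of the polynomial map $g=\Phi\circ X$. For every $\theta'$, the image $\Phi\TT_{\theta'}$ of the differential of $g$ lies in the Zariski tangent space of $\calV$ at $g(\theta')$. A dominant morphism of irreducible complex varieties is smooth on a nonempty open subset of its source \cite[Lemma III.10.5]{Har}. For $\theta$ in that subset, $\Phi\TT_\theta$ is the whole tangent space at $g(\theta)$. This proves (b).

Now let $\theta$ satisfy (a) and (b), and suppose that $\Phi X(\theta')=\Phi X(\theta)$. Let $Z^{(\nu)}\in\XX_\nu$ be the component of $X(\theta')$ in slice $\nu$. It belongs to $\TT_{\theta'}$, so by (b) it has the same image under $\Phi$ as some element of $\TT_\theta$. By (a), it equals that element. Summing over $\nu$ gives $X(\theta')\in\TT_\theta$. Since $X(\theta)\in\TT_\theta$ too, (a) yields
\begin{equation}\label{eq:unique}
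X(\theta')=X(\theta).
\end{equation}

There are finitely many choices of $\Omega$ and $(\Sigma_{ij})$. Hence there is a nonzero polynomial on $\Theta$ outside whose zero set (a) and (b) hold for all of them. The factors of real tensors form the real subspace $\{U_{-\nu}=\overline{U_\nu},\ V_{-\nu}=\overline{V_\nu}\}$, whose complexification is $\Theta$. The polynomial does not vanish identically on this subspace, so its zeros there have Lebesgue measure zero. This is the exceptional set.

Finally, let $\calT,\calT'$ be as in the statement, with factors $\theta,\theta'$. Let $\Sigma_{ij}$ be the set of frequencies outside $\calK$ that occur in tube $(i,j)$ of either tensor. By conjugate symmetry, $|\Sigma_{ij}|\le4s$. Agreement on $\Omega$ gives $\Phi X(\theta')=\Phi X(\theta)$, so the low-frequency slices agree by \eqref{eq:unique}. Each tube of $\calT-\calT'$ is then a combination of at most $4s\le q$ characters that vanishes on $\Omega_{ij}$, and hence it is zero.
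\end{proof}

\end{document}
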